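# A near-tight query–space tradeoff for uniformity testing with purified unitary access

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to factors polylogarithmic in $d/\varepsilon$, the number of queries to a preparation unitary with arbitrary garbage that an $S$-qubit algorithm needs to test uniformity on $d$ labels at total-variation distance $\varepsilon$. For $d\ge2$, $0<\varepsilon<1/2$, oracles on $m\ge C_0\ln(d/\varepsilon)$ qubits with $C_0$ an absolute constant, and $S\ge 2m$, this number is
$$\min\Big\{\frac{\sqrt d}{\varepsilon},\ \frac{\sqrt{d/S}}{\varepsilon^2}+\frac{d^{1/3}}{\varepsilon^{4/3}}\Big\}.$$
The algorithm may measure and reset qubits freely, and stored classical bits count toward $S$. At constant accuracy, a $T$-query tester must satisfy $T^2S=\widetilde\Omega(d)$. This is the purified-access analogue of the conjectured tradeoff for collision finding; our proof does not cover function oracles. For small $\varepsilon$ there is a threshold: the first $\varepsilon^{-2}$ qubits of memory save at most logarithmic factors. The proof shows that random garbage phases confine the interference available to an $S$-qubit machine to few labels at a time. This yields a trace-norm bound on the Hessian of its acceptance probability.

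## 1 Introduction

The two optimal quantum uniformity testers use memory very differently. The tester of Luo, Wang, and Li [10] makes $O(\sqrt d/\varepsilon)$ queries and needs only logarithmic workspace. The tester of Canonne, Kothari, and O'Donnell [5] makes $O(d^{1/3}\varepsilon^{-4/3})$ queries, but stores about that many samples. The recent paper [16] proves that the smaller of the two query counts is optimal when memory is free. Its hard oracles act on only $O(\log(d/\varepsilon))$ qubits, so very small machines can query them. We ask how far its lower bound can be raised for such machines.

For classical samples and classical memory, Diakonikolas, Gouleakis, Kane, and Rao [6] proved sample–memory tradeoffs for one-pass testers. A quantum tester is not a one-pass algorithm, since it can reverse the preparation and reflect about the prepared state. The closest quantum question is whether the collision algorithm of Brassard, Høyer, and Tapp [4] needs its table [1, Problem 3]. For collision finding with range size $N$, the conjectured answer is $T^2S=\widetilde\Omega(N)$. Magniez and Zur [11] proved this for label-symmetric algorithms, and $T^{5/2}S=\Omega(N)$ was recently proved without that assumption [15]. Hao, Huang, and Liu [9] and Gao, Ji, and Xie [8] proved memory requirements for specially constructed problems with short outputs. All of these quantum results concern function oracles. For uniformity testing with purified access, we know of no earlier lower bound that improves on [16] when memory is limited.

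We obtain the whole tradeoff in the purified model, up to logarithms, with no symmetry or unitarity assumption on the tester. For example, at $\varepsilon=d^{-1/8}$ the bound of [16] is $d^{1/2}$. Up to logarithms, the true complexity stays at $d^{5/8}$ until $S=d^{1/4}$, then falls as $d^{3/4}/\sqrt S$, and reaches $d^{1/2}$ only at $S=d^{1/2}$.

The main difficulty comes from discarded samples. A small machine can draw many samples and keep a quantum summary of them, and deferring its measurements can destroy the space bound [14]. We use the phase-randomized reflections of [16], with a larger but still polynomial garbage dimension, and record the net number of samples of each label in a counter. Many counters may be nonzero. We show, however, that the top eigenvalue of an observable built from polynomially many queries is nearly attained on counter values that differ from a common center in only $O(S/\log(d/\varepsilon))$ places. The center can be treated as classical data. A matrix potential then limits what the memory can extract from it.

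The counters are a coarse form of the Fourier indices of [16], in the spirit of Zhandry's recording method [13]. The principle that $S$ qubits retain about $S/\log N$ oracle records appears in [11], and in an entropic form in the work of Ding and Zhandry [7]. Our potential uses the trace-exponential method of Ahlswede and Winter [2], and our prior is a blockwise variant of the Dirichlet prior of [16]. The upper bound adapts [10] and [5], with phases of unequal length as in [6]. The new steps are the localization statement, Lemma 3, and the Hessian estimate, Lemma 4.

### 1.1 The model and the main result

Let $u_d$ be the uniform distribution on $[d]$. An $m$-qubit preparation oracle for a distribution $p$ is any unitary $U$ on $m$ qubits with
$$U|0\rangle=\sum_{i=1}^d\sqrt{p_i}\,|i\rangle|\psi_i\rangle,\qquad\|\psi_i\|=1.$$
An $S$-qubit, $T$-query algorithm has a memory $\mathcal W$ of $S$ qubits, which includes the query register and a control qubit. It starts in a fixed state, performs $T$ steps, and makes a two-outcome measurement. Each step is a controlled call to $U$ or $U^\dagger$, followed by an arbitrary oracle-independent channel on $\mathcal W$. The channel may depend on the step number. All information carried between steps, classical or quantum, resides in $\mathcal W$.

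Let $Q(d,\varepsilon,m,S)$ be the least $T$ for which such an algorithm accepts $p=u_d$ and rejects $d_{\rm TV}(p,u_d)>\varepsilon$, with probability at least $0.99$ on every $m$-qubit preparation oracle. Put
$$\Lambda=\ln(d/\varepsilon),\qquad \Phi=\min\Big\{\frac{\sqrt d}{\varepsilon},\ \frac{\sqrt{d/S}}{\varepsilon^2}+\frac{d^{1/3}}{\varepsilon^{4/3}}\Big\}.$$

**Theorem 1.** *There are absolute constants $c,C,C_0>0$ such that, for all $d\ge2$, $0<\varepsilon<1/2$, $m\ge C_0\Lambda$, and $S\ge2m$,*
$$c\,\Lambda^{-3/2}\,\Phi\ \le\ Q(d,\varepsilon,m,S)\ \le\ C\Lambda\,\Phi .$$

For fixed $\varepsilon$, the theorem gives $T^2S=\Omega(d/\log^3d)$. Polylogarithmic memory therefore forces $\widetilde\Omega(\sqrt d)$ queries, as many as a classical tester with unlimited memory needs. For $S\le\varepsilon^{-2}$ we have $\Phi=\sqrt d/\varepsilon$. If $\varepsilon\ge d^{-1/2+\delta}$ for a fixed $\delta>0$, then matching the query count of [5] requires $\widetilde\Omega(d^{1/3}\varepsilon^{-4/3})$ qubits, so the storage of that tester is also nearly optimal.

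For large $S$ and for bounded $d$, we use Theorem 1 of [16], whose hard oracles have $O(\Lambda)$ qubits. For $m\ge C_0\Lambda$ and any $S$, it states that
$$Q(d,\varepsilon,m,S)=\Omega\big(\min\{d^{1/3}\varepsilon^{-4/3},\sqrt d/\varepsilon\}\big).\tag{1}$$

## 2 Label counters and localization

In this section and the next, $T\ge2$ is a power of two and $p$ is a distribution with $\max_ip_i\le4/d$. Fix an integer
$$B\ge\max\{S,(dT)^6,B_0\},\qquad\text{and set}\qquad M=B^{84},\quad K=\lceil S/\log_2B\rceil,$$
where $B_0$ is a sufficiently large absolute constant. All implied constants are absolute.

Let $\theta\in[0,2\pi)^{dM}$ be uniformly random. Following [16], define
$$|v_i\rangle=\sqrt{p_i/M}\sum_{j=1}^Me^{\mathrm i\theta_{ij}}|i,j\rangle,\qquad |v\rangle=\sum_i|v_i\rangle,\qquad U=(|0\rangle+|v\rangle)(\langle0|+\langle v|)-I.\tag{2}$$
A flag qubit in the garbage makes each $|i,j\rangle$ orthogonal to $|0\rangle$. Then $U$ is a Hermitian preparation oracle for $p$ on $O(\log B)$ qubits. The memory contains this register, so $S\ge\log_2B$ and
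$$\dim\mathcal W\le B^K\le4^S.\tag{3}$$

Let $\mathcal N=\ell^2(\mathbb Z^d)$ be the counter space, with $N_i|\mathbf n\rangle=n_i|\mathbf n\rangle$ and $X_i|\mathbf n\rangle=|\mathbf n+\mathbf e_i\rangle$. Set
$$\mathsf v_i=|v_i\rangle\otimes X_i,\qquad \mathsf s=|0\rangle\otimes I+\sum_i\mathsf v_i,\qquad G=|1\rangle\langle1|\otimes\mathsf s\mathsf s^\dagger,\qquad O=G+\sigma_z,$$
where $|1\rangle\langle1|$ and $\sigma_z=|0\rangle\langle0|-|1\rangle\langle1|$ act on the control qubit. Identify $\mathcal N$ with $L^2$ of the $d$-torus, so that $X_i$ multiplies by $e^{\mathrm i\varphi_i}$. Then $O$ acts pointwise as the controlled oracle with phases $\theta_{ij}+\varphi_i$. Running an algorithm with $O$, starting from counter $|\mathbf 0\rangle$, therefore leaves its $\theta$-averaged acceptance probability unchanged. The support of a vector will mean its set of counter values, and unbounded operators are applied only to vectors of finite support.

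For a family $A=(A_i)$ of operators, the column and row norms are
$$\|A\|_c=\Big\|\sum_iA_i^\dagger A_i\Big\|^{1/2},\qquad\|A\|_r=\Big\|\sum_iA_iA_i^\dagger\Big\|^{1/2}.$$
They satisfy $\|\sum_iA_iA_i'\|\le\|A\|_r\|A'\|_c$. Neither increases when the members of the family are mixed by a scalar matrix of norm at most one. We write $\operatorname{Re}A=(A+A^\dagger)/2$.

Consider a product of copies of $O$ and of fixed operators that do not touch the counters. Replace each $\mathsf v_i$ by $z_i\mathsf v_i$ and each $\mathsf v_i^\dagger$ by $z_i'\mathsf v_i^\dagger$. Let $\partial_i$ and $\bar\partial_i$ denote differentiation in $z_i$ and $z_i'$, with the final result evaluated at $z=z'=\mathbf 1$. Then
$$[N_i,A]=\partial_iA-\bar\partial_iA,\qquad\partial_i(A^\dagger)=(\bar\partial_iA)^\dagger.\tag{4}$$
If $P_i$ projects onto $\operatorname{span}\{|i,j\rangle:j\in[M]\}$, then $\partial_iO=P_iG$ and $\bar\partial_iO=GP_i$. Since $G^2=2G$ and $\|\sum_iP_iGP_i\|=\max_ip_i$,
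$$\|\bar\partial O\|_c=\|\partial O\|_r\le3/\sqrt d,\qquad\|\partial O\|_c\le2.\tag{5}$$

A *word of length $b$* is a product $\Gamma_bO_b\Gamma_{b-1}\cdots O_1\Gamma_0$ of the following kind. Every space involved is the tensor product of $\mathcal N$ with a finite-dimensional space. Each $O_t$ has the form $(O\otimes I)\oplus I$, where either summand may be absent. Each $\Gamma_t$ is a contraction that is independent of $\theta$ and block diagonal in the counter basis. A word of length $b$ moves the counter by at most $2b$ in $\ell_1$ distance.

Adjoints and products of words are words. A convex combination of words of length at most $b$ is a word of length $b$, by taking a direct sum. If $A$ is a word of length $b$, then $I-A^\dagger A$ is a word of length $2b$. To see this, replace each $\Gamma_t$ by the isometry $(\Gamma_t,(I-\Gamma_t^\dagger\Gamma_t)^{1/2})$, and let later factors fix the new summand. The result is an isometry $(A,A')$ with $A'$ a word of length $b$, and $I-A^\dagger A=A'^\dagger A'$.

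We first control large counter values. For $f:\mathbb Z^d\to\mathbb R$, let $\Delta_if(\mathbf n)=f(\mathbf n+\mathbf e_i)-f(\mathbf n)$ and $\|\nabla f\|=\sup_{\mathbf n}(\sum_i\Delta_if(\mathbf n)^2)^{1/2}$. Define
$$\omega(n)=\ln(1+e^{|n|}/d),\qquad R(\mathbf n)=\Big(\sum_i\omega(n_i)^2\Big)^{1/2}.$$
The function $\omega$ is $1$-Lipschitz, with $\omega(0)\le1/d$ and $|n|\le\ln d+\omega(n)$. Hence, for every $I\subseteq[d]$,
$$R(\mathbf n)\le1+\|\mathbf n\|_2,\qquad\|(n_i)_{i\in I}\|_2\le\sqrt{|I|}\ln d+R(\mathbf n).\tag{6}$$

**Lemma 1.** *For every $\theta$, every $f$, and every word $A$ of length $b$,*
$$\|[f(\mathbf N),A]\|\le\frac{6b}{\sqrt d}\|\nabla f\|,\qquad\|e^{R(\mathbf N)}Ae^{-R(\mathbf N)}\|\le e^{48b/\sqrt d}.$$

*Proof.* It suffices to treat $A=O$. We have $[f(\mathbf N),\mathsf s]=\sum_i\mathsf v_i\,\Delta_if(\mathbf N)$. The $\mathsf v_i$ have orthogonal ranges and norms at most $2/\sqrt d$, so this commutator has norm at most $2\|\nabla f\|/\sqrt d$. The first claim follows from $\|\mathsf s\|=\sqrt2$.

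Since $\omega(n+1)\le e\,\omega(n)$, we have $|\Delta_iR(\mathbf n)|\le(1+e)\omega(n_i)/R(\mathbf n)$. Thus $\|\nabla R\|\le4$. Also $|\Delta_iR|\le1$. It follows that
$$e^{\pm R}\,\mathsf s\,e^{\mp R}-\mathsf s=\sum_i\mathsf v_i(e^{\pm\Delta_iR}-1)$$
has norm at most $x=16/\sqrt d$. Therefore $\|e^ROe^{-R}\|\le1+2\sqrt2x+x^2\le e^{3x}$. $\square$

The next lemma uses the garbage. Let $\mathcal C=\{-B,\dots,B\}^d$, and let $\|\mathbf n\|_0$ count the nonzero coordinates of $\mathbf n$. Call a matrix entry $\langle w',\mathbf n'|A|w,\mathbf n\rangle$ *far* if $\|\mathbf n'-\mathbf n\|_0>K$, and *near* otherwise.

**Lemma 2.** *Let $A$ be a word on $\mathcal W\otimes\mathcal N$ of length $b\le2B^7$. With probability at least $1-e^{-B}$ over $\theta$, the matrix of its far entries with $\mathbf n,\mathbf n'\in\mathcal C$ has norm at most $B^{-8K-8}$.*

*Proof.* A Lipschitz function $a$ of independent uniform angles, with values in a finite-dimensional Hilbert space, satisfies
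$$\|a-\mathbb Ea\|_{L^q}\le4\sqrt q\,\Big\|\Big(\sum_j\|\partial a/\partial\theta_j\|^2\Big)^{1/2}\Big\|_{L^q}\qquad(q\ge2).\tag{7}$$
For standard Gaussian inputs, this is the Maurey–Pisier inequality [12, Theorem 2.2] combined with the Gaussian moment bound, and holds with $\pi/2$ in place of $4$. A uniform angle is a $\sqrt{2\pi}$-Lipschitz image of a standard Gaussian, which gives (7).

Let $a(\theta)=\langle w',\mathbf n'|A|w,\mathbf n\rangle$, where $\mathbf n$ and $\mathbf n'$ differ exactly at the labels $i_1,\dots,i_r$, with $r>K$. Adding $\varphi$ to all phases of label $i$ conjugates $A$ by $e^{\mathrm i\varphi N_i}$, and so multiplies $a$ by $e^{\mathrm i\varphi(n_i'-n_i)}$. Thus $a$ has mean zero over the phases of each of these $r$ labels separately. Applying (7) to one label at a time gives
$$\|a\|_{L^q}\le(4\sqrt q)^r\sup_\theta\Big(\sum_{j_1,\dots,j_r}\Big|\frac{\partial^ra}{\partial\theta_{i_1j_1}\cdots\partial\theta_{i_rj_r}}\Big|^2\Big)^{1/2}.$$

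Each derivative falls on one of the $2b$ occurrences of $\mathsf s$ or $\mathsf s^\dagger$, and two derivatives on the same occurrence give zero. There are at most $(2b)^r$ assignments. The family $(\partial\mathsf s/\partial\theta_{ij})_j$ has column norm at most $1$ and row norm at most $M^{-1/2}$. For $\mathsf s^\dagger$ these two bounds are exchanged.

For a fixed assignment, the $\ell_2$ norm over $j_1,\dots,j_r$ is at most $2^{r/2}$ times the product of the $r$ column norms. The factor $2^{r/2}$ covers the undifferentiated halves of differentiated queries. The same bound holds with row norms. One of the two types of occurrence receives at least $r/2$ derivatives, so the $\ell_2$ norm is at most $2^{r/2}M^{-r/4}$. With $q=B^2$ we obtain
$$\|a\|_{L^q}\le(12b\sqrt q\,M^{-1/4})^r\le(B^{-12}/e)^r.$$

By Markov's inequality, $|a|\le B^{-12r}$ except with probability $e^{-B^2}$. There are at most $4^B(2B+1)^{2B}$ entries, so this holds for all of them with probability at least $1-e^{-B}$. At most $B^{3r}$ points of $\mathcal C$ lie at Hamming distance $r$ from a given point. By (3), each absolute row or column sum of the far entries is at most $B^K\sum_{r>K}B^{-9r}\le B^{-8K-8}$. Schur's test completes the proof. $\square$

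Decay for a single operator would not prevent its eigenvectors from spreading through many short moves. To exclude this, we apply Lemma 2 to a spectral filter. For Hermitian $A$, let $\lambda(A;\mathcal G)$ be the top eigenvalue of its compression to $\mathcal W\otimes\ell^2(\mathcal G)$.

**Lemma 3.** *Let $A$ be Hermitian on $\mathcal W\otimes\mathcal N$, with $A/B$ a word of length at most $B$. Let $\mathcal G\subseteq\mathcal C$ be nonempty and independent of $\theta$. With probability at least $1-e^{-B/2}$, there are $\mathbf n_0\in\mathcal G$ and a unit vector $\phi$ supported on $\{\mathbf n\in\mathcal G:\|\mathbf n-\mathbf n_0\|_0\le K\}$ such that*
$$\langle\phi|A|\phi\rangle\ge\lambda(A;\mathcal G)-2/B.$$

*Proof.* Let $\chi$ project onto the counter values in $\mathcal G$. For each $\mu\in B^{-2}\mathbb Z\cap[-B,B]$, the operator
$$J_\mu=\chi\Big(I-\Big(\frac{\chi A\chi-\mu}{2B}\Big)^2\Big)^{B^6}$$
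is a word of length at most $2B^7$. With the stated probability, Lemma 2 applies to all of these words. Choose $\mu$ within $B^{-2}$ of $\lambda(A;\mathcal G)$. Then $\|J_\mu\|\ge3/4$, so the near part of $J_\mu$ has norm at least $1/2$. Each row and column has at most $2B^{4K}$ near entries. Hence some column $\xi=J_\mu|w,\mathbf n_0\rangle$, with $\mathbf n_0\in\mathcal G$, has norm at least $B^{-5K}$.

The component of $\xi$ on eigenvalues of $\chi A\chi$ below $\mu-1/B$ has norm at most $e^{-B^2/4}$. Its component at Hamming distance greater than $K$ from $\mathbf n_0$ has norm at most $B^{-8K-8}$. Since $B^K\le4^B$, both are at most $B^{-3}\|\xi\|$. Delete the second component and normalize. As $\|A\|\le B$, the resulting vector has expectation at least $\mu-1/B-O(B^{-2})$. $\square$

## 3 The Hessian trace-norm bound

Let $F(p)$ be the $\theta$-averaged acceptance probability of an algorithm on the oracles (2). Expand it in the factors $\mathsf v_i$ and $\mathsf v_i^\dagger$. The counter is $\mathbf 0$ at both ends, so only terms with equally many of each survive. This expresses $F$ as a real polynomial in $p_1,\dots,p_d$. Inserting the variables $z,z'$ replaces $p_i$ by $p_iz_iz_i'$. Consequently,
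$$H_{ij}(p):=p_ip_j\frac{\partial^2F}{\partial p_i\partial p_j}=\partial_i\partial_jF.$$

**Lemma 4.** *With the parameters of Section 2, every $S$-qubit, $T$-query algorithm and every distribution $p$ with $\max_ip_i\le4/d$ satisfy the trace-norm bound*
$$\|H(p)\|_1=O\Big(\log T\cdot\Big(\frac{T^2}{d}+T\sqrt{\frac{S\log B}{d}}\Big)\Big).$$

*Proof.* Put $\tau=T/\sqrt d$ and $\varrho=100\tau+4\sqrt{S\ln B}$. Fix a real symmetric matrix $(c_{ij})$ of norm at most one. By duality, it suffices to prove $\sum_{i,j}c_{ij}H_{ij}\le O(\tau\varrho\log T)$.

For $1\le a\le40$, define
$$\mathcal G_a=\{\mathbf n:R(\mathbf n)\le a\varrho\},\qquad\mathcal K_a=\{\mathbf n:\|\mathbf n\|_0\le K,\ \|\mathbf n\|_2\le a\varrho\},$$
and let $\chi_a$ project onto $\mathcal G_a$. These sets lie in $\mathcal C$, because $\varrho=O(\sqrt{B\ln B})$. By (3), $\varrho\ge2\sqrt K\ln d$. Thus (6) shows that $\mathcal K_a\subseteq\mathcal G_{a+1}$, and that two points of $\mathcal G_a$ at Hamming distance at most $K$ have their difference in $\mathcal K_{2a+1}$. Since $\varrho\ge96\tau+3\ln B$, Lemma 1 gives
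$$\|(I-\chi_{a+1})A\chi_a\|\le B^{-3}\quad\text{for every word $A$ of length at most }2T.\tag{8}$$
If the operator $A$ in Lemma 3 commutes with the shifts $X_i$, then translating $\phi$ by $-\mathbf n_0$ gives
$$\lambda(A;\mathcal G_a)\le\lambda(A;\mathcal K_{2a+1})+2/B.\tag{9}$$

*Splitting the time interval.* Let $V_{s,t}$ be the product of the Stinespring isometries of steps $s+1,\dots,t$, each with a fresh environment. Let $E_T$ be the accepting effect and $E_t=V_{t,T}^\dagger E_TV_{t,T}$. This is a word on $\mathcal W\otimes\mathcal N$ of length at most $2T$. Let $\psi_t$ be the purified state after step $t$.

Expand $\sum_{i,j}c_{ij}\partial_i\partial_jF$ by the product rule. If both derivatives fall on the same step, one must fall on the ket and one on the bra. By (5), these terms contribute at most $12/\sqrt d$ per step, and $12\tau$ in total.

Any two distinct steps lie in opposite halves of a unique dyadic interval $(r-\ell,r+\ell]$. Fix such an interval, and write $V=V_{r-\ell,r}$, $V'=V_{r,r+\ell}$, $E'=E_{r+\ell}$, and $\psi=\psi_{r-\ell}$. Its contribution is $2\,\mathbb E_\theta\langle\psi|Z|\psi\rangle$, where
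$$Y_j=\sum_ic_{ij}\big((\bar\partial_iV')^\dagger E'V'+V'^\dagger E'\,\partial_iV'\big),\qquad Z=\sum_j\big((\bar\partial_jV)^\dagger Y_jV+V^\dagger Y_j\,\partial_jV\big).$$
These operators act on $\mathcal W\otimes\mathcal N$ and commute with the shifts. By (5), for every $\theta$,
$$\|Y\|_r\le\alpha,\qquad\|\bar\partial V\|_c\le\alpha,\qquad\text{where }\alpha=6\ell/\sqrt d\le\varrho.\tag{10}$$

The operator $\partial_iO=P_i(O-\sigma_z)$ is twice a word. It follows that each operator to which we apply Lemma 3 below is $O(d^2T^2\varrho)$ times a word of length at most $4T$. This factor is at most $B$, so the lemma applies. The same count bounds $\|Z\|$, $\|Y\|_c$, and $\|([N_i,E_t])_i\|_c$ by $B$. Errors of size $O(1/B)$ are harmless, since $\alpha\varrho\ge1/B$.

We will show that, with probability $1-O(e^{-B/2})$,
$$\operatorname{Re}\langle\psi|Z|\psi\rangle\le O(\alpha\varrho).\tag{11}$$
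As $\|Z\|\le B$, the same bound then holds in expectation. There are $\log_2T$ values of $\ell$, with $T/(2\ell)$ intervals each, so (11) implies the lemma. Its proof uses a constant number of high-probability events, and we work on their intersection.

*The column norm of $Y$.* We claim that, for $E\in\{E_r,E'\}$,
$$\|([N_i,E]\chi_{17})_i\|_c=O(\varrho).\tag{12}$$
Apply (9) to $\sum_i[N_i,E]^\dagger[N_i,E]$. It then suffices to consider unit vectors $\phi$ supported on $\mathcal K_{35}$. With $|\mathbf N|=(\sum_iN_i^2)^{1/2}$,
$$\Big(\sum_i\|[N_i,E]\phi\|^2\Big)^{1/2}\le\big\||\mathbf N|E\phi\big\|+35\varrho.$$
On the support of $E\phi$ we have $\|\mathbf n\|_2\le35\varrho+4T\le B$. By Lemma 2 and (8), apart from a component of norm at most $2B^{-3}$, the vector $E\phi$ is supported on points of $\mathcal G_{37}$ with at most $2K$ nonzero coordinates. These points have $\|\mathbf n\|_2\le38\varrho$ by (6). This proves (12).

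Applying (4) to $E_r=V'^\dagger E'V'$ gives
$$Y_j=Y_j^\dagger+\sum_ic_{ij}\big([N_i,E_r]-V'^\dagger[N_i,E']V'\big).$$
Combining (10), (12), and (8) for $V'$, we obtain
$$\|(Y_j\chi_{16})_j\|_c\le\beta\qquad\text{for some $\beta$ with }\alpha\le\beta=O(\varrho).\tag{13}$$

*A slowly varying potential.* Let $\widehat Y_j$ be the compression of $Y_j$ to $\mathcal W\otimes\ell^2(\mathcal K_{15})$. This space has dimension at most $2B^{4K}=e^{O(S)}$. Moreover, $\|\widehat Y\|_r\le\alpha$ and $\|\widehat Y\|_c\le\beta$. Define
$$g_\theta(\mathbf n)=\lambda_{\max}\Big(\operatorname{Re}\sum_jn_j\widehat Y_j\Big).$$
We construct a majorant of $g_\theta$ to which Lemma 1 can be applied.

Put $h=\alpha\sqrt{(\ln d)/S}$. Let $\Pi_j$ be the spectral projection of $\widehat Y_j^\dagger\widehat Y_j$ for $(h^2,\infty)$, and set $L_j=h^{-1}\operatorname{Re}(\widehat Y_j(I-\Pi_j))$. Using $(\operatorname{Re}A)^2\le(A^\dagger A+AA^\dagger)/2$, we get
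$$\|L_j\|\le1,\qquad\sum_jL_j^2\le\beta^2/h^2,\qquad\sum_j\Pi_j\le\beta^2/h^2.\tag{14}$$
Define
$$f(\mathbf n)=h\ln\operatorname{tr}\exp\Big(\sum_jn_jL_j\Big)+h\ln\operatorname{tr}\exp\Big(\sum_j|n_j|\Pi_j\Big).$$
Write $x=\|\sum_j|n_j|\Pi_j\|$. The inequality $|n_j|\le\min\{|n_j|,\ln d\}+\omega(n_j)$ gives
$$\Big\|\sum_jn_j\widehat Y_j\Pi_j\Big\|\le\alpha\|(n_j\Pi_j)_j\|_c\le\alpha\sqrt{x\ln d}+\alpha R(\mathbf n)\le hx+\frac{\alpha^2\ln d}{4h}+\alpha R(\mathbf n).$$
Since $\lambda_{\max}(A)\le\ln\operatorname{tr}e^A$, it follows that
$$g_\theta(\mathbf n)\le f(\mathbf n)+\alpha\varrho+\alpha R(\mathbf n).\tag{15}$$

For Hermitian $A$ and $L$ with $\|L\|\le1$, put $\gamma=e^A/\operatorname{tr}e^A$. Convexity of $\ln\operatorname{tr}\exp$ and the Golden–Thompson inequality $\operatorname{tr}e^{A+L}\le\operatorname{tr}(e^Ae^L)$ give
$$\operatorname{tr}(\gamma L)\le\ln\operatorname{tr}e^{A+L}-\ln\operatorname{tr}e^A\le\operatorname{tr}\big(\gamma(L+L^2)\big).$$
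The middle expression therefore has modulus at most $2(\operatorname{tr}\gamma L^2)^{1/2}$. Take $L=L_j$ and $L=\pm\Pi_j$, sum the squares over $j$, and use (14). This bounds the gradient of $f$. We also have $|f(\mathbf n)|\le O(hS)+2h\|\mathbf n\|_1$, where $hS\le\alpha\varrho$ and $h\sqrt K\le2\alpha$. Altogether,
$$\|\nabla f\|\le4\beta,\qquad f=O(\alpha\varrho)\ \text{ on }\mathcal K_5.\tag{16}$$

*Freezing the counters.* Lemma 3 requires coefficients that are independent of $\theta$, so we introduce $g=\mathbb E_\theta g_\theta$. By (10), $g$ is $\alpha$-Lipschitz for $\|\cdot\|_2$.

A word of length $b$ is $3bM^{-1/2}$-Lipschitz in $\theta$. Hence, for $\mathbf n\in\mathcal G_7$, the value $g_\theta(\mathbf n)$ is $3B^2M^{-1/2}$-Lipschitz in $\theta$. Apply (7) with $q=B^2$, followed by Markov's inequality and a union bound. With probability at least $1-e^{-B}$, we have $|g_\theta-g|\le1/B$ throughout $\mathcal G_7$.

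Now apply Lemma 3 on $\mathcal G_7$ to
$$A=\chi_7\Big(\operatorname{Re}\sum_jY_jN_j-g(\mathbf N)\Big)\chi_7.$$
Translate the resulting vector by $-\mathbf n_0$ to obtain a unit vector $\phi$ supported on $\mathcal K_{15}$. Since $Y_j$ commutes with the shifts,
$$\lambda(A;\mathcal G_7)-\frac2B\le\operatorname{Re}\sum_j(\mathbf n_0)_j\langle\phi|Y_j|\phi\rangle+\operatorname{Re}\sum_j\langle\phi|Y_jN_j|\phi\rangle-\langle\phi|g(\mathbf n_0+\mathbf N)|\phi\rangle.$$
The first sum is at most $g_\theta(\mathbf n_0)$, and the second is at most $15\alpha\varrho$ by (10). The last expectation is at least $g(\mathbf n_0)-15\alpha\varrho$. Thus $\lambda(A;\mathcal G_7)\le O(\alpha\varrho)$. Together with (15), this gives the operator inequality
$$\chi_7\operatorname{Re}\Big(\sum_jY_jN_j\Big)\chi_7\le\chi_7f(\mathbf N)+O(\alpha\varrho)I.\tag{17}$$
It remains valid after tensoring with any environment.

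*Combining the estimates.* The initial counter lies in $\mathcal G_1$, so (8) puts $\psi$ within $B^{-3}$ of the range of $\chi_2$. By (9) applied to $\operatorname{Re}Z$, it suffices to prove (11) with $\psi$ replaced by a unit vector $\phi$ supported on $\mathcal K_5$.

Put $\xi=V\phi$. By (8), $\xi$ is within $B^{-3}$ of the range of $\chi_7$. Substituting $\partial_jV=\bar\partial_jV+N_jV-VN_j$ gives
$$\langle\phi|Z|\phi\rangle=\sum_j\big\langle(\bar\partial_jV)\phi\,\big|\,Y_j\xi\big\rangle+\sum_j\big\langle Y_j^\dagger\xi\,\big|\,(\bar\partial_jV-VN_j)\phi\big\rangle+\sum_j\langle\xi|Y_jN_j|\xi\rangle.$$
By (10) and (13), the first sum has modulus at most $\alpha(\beta+1)$, and the second has modulus at most $\alpha(\alpha+5\varrho)$.

On the support of $\xi$, both $\alpha\|\mathbf n\|_2$ and $|f(\mathbf n)|$ are at most $B$. Passing between $\xi$ and $\chi_7\xi$ therefore costs $O(B^{-2})$, and (17) bounds the real part of the third sum by $\langle\xi|f(\mathbf N)|\xi\rangle+O(\alpha\varrho)$. Lemma 1 holds for each $\theta$ separately, so it applies even though $f$ depends on $\theta$. With (16), it yields
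$$\langle\xi|f(\mathbf N)|\xi\rangle\le\langle\phi|f(\mathbf N)|\phi\rangle+4\alpha\beta\le O(\alpha\varrho).$$
This proves (11), and hence the lemma. $\square$

## 4 Completing the tradeoff

To use the Hessian bound, we join $u_d$ to the alternative by a path of priors on which every probability stays comparable to $1/d$.

**Lemma 5.** *There is an absolute constant $d_0$ with the following property. For $d\ge d_0$ and $0<\varepsilon<1/2$, there is a random distribution $P$ with $\mathbb P[d_{\rm TV}(P,u_d)>\varepsilon]\ge0.9$ such that every real polynomial $F$ satisfies*
$$|\mathbb EF(P)-F(u_d)|\le O(\varepsilon^2)\sup_p\|H(p)\|_1.$$
*Here $H_{ij}(p)=p_ip_j\,\partial^2F/\partial p_i\partial p_j$, and the supremum is over distributions with $\max_ip_i\le4/d$.*

*Proof.* Form $\lfloor d/4\rfloor$ blocks of four labels. On each block, independently draw $x\sim\operatorname{Dir}(a,a,a,a)$ with $a=1/36$. Set $p_i(t)=(1+t(4x_i-1))/d$, and give any leftover label mass $1/d$. Let $P=p(1.8\varepsilon)$. For $0\le t\le1.8\varepsilon$, every $p_i(t)$ lies in $[0.1/d,4/d]$.

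Within a block,
$$\mathbb E\,d_{\rm TV}(x,u_4)\ge\mathbb E\max_ix_i-\frac14\ge\mathbb E\sum_ix_i^2-\frac14=\frac{a+1}{4a+1}-\frac14=0.675.$$
The distance $d_{\rm TV}(p(t),u_d)$ is $4t/d$ times the sum of these independent block distances. For large $d$, Chebyshev's inequality shows that it exceeds $0.6t$ with probability at least $0.9$. This gives the separation claim.

Within a block, every polynomial $g$ satisfies the classical integration-by-parts identity
$$\mathbb E\big[(x_i-\tfrac14)g(x)\big]=\frac1{4a}\,\mathbb E\sum_j(x_i\delta_{ij}-x_ix_j)\frac{\partial g}{\partial x_j}.$$
Indeed, for $g=\prod_jx_j^{k_j}$ of total degree $k$, both sides equal $\frac{4k_i-k}{4(4a+k)}\,\mathbb Eg$. Let $\Sigma$ be block diagonal with blocks $\operatorname{diag}(x)-xx^{\mathsf T}$, and zero on leftover labels. Then $\|\Sigma\|\le1$, and
$$\frac{\mathrm d}{\mathrm dt}\mathbb EF(p(t))=144\,t\;\mathbb E\sum_{i,j}\frac{\Sigma_{ij}}{d^2p_i(t)p_j(t)}\,H_{ij}(p(t)).$$
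The matrix multiplying $H$ has norm at most $100$. Integrating over $0\le t\le1.8\varepsilon$ completes the proof. $\square$

*Proof of Theorem 1.* We begin with the lower bound. If $d<d_0$ or $S\ge d^{1/3}\varepsilon^{-4/3}$, then $\Phi=O(\min\{d^{1/3}\varepsilon^{-4/3},\sqrt d/\varepsilon\})$, and (1) suffices. In the remaining case,
$$\Phi\le2\min\big\{\sqrt d/\varepsilon,\ \sqrt{d/S}/\varepsilon^2\big\}.$$

We may assume that the tester makes at most $\sqrt d/\varepsilon$ queries. Prepend dummy steps, ending with a reset to the initial state, so that its query count $T\ge2$ is a power of two. This at most doubles the count. The choice $B=\max\{B_0,\lceil(d/\varepsilon)^{12}\rceil\}$ meets the conditions of Section 2, and $\log B=O(\Lambda)$. For sufficiently large $C_0$, the oracles (2) fit in $m$ qubits.

Correctness gives $F(u_d)\ge0.99$ and $\mathbb EF(P)\le0.11$. Lemmas 4 and 5 now imply
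$$0.88\le O\Big(\varepsilon^2\Lambda\Big(\frac{T^2}d+T\sqrt{\frac{S\Lambda}d}\Big)\Big).$$
Consequently,
$$T=\Omega\Big(\min\Big\{\frac{\sqrt d}{\varepsilon\Lambda^{1/2}},\ \frac{\sqrt{d/S}}{\varepsilon^2\Lambda^{3/2}}\Big\}\Big)=\Omega(\Lambda^{-3/2}\Phi).$$

For the upper bound, we use amplitude estimation [3]. With $O(t)$ controlled calls to a circuit and its inverse, and $O(\log t)$ additional qubits, it estimates the norm of a marked component of the output to within $1/t$, with probability at least $0.999$.

The first tester follows [10]. Apply $U$, copy the label to a new register, and apply $U^\dagger$. The component with the query register in $|0\rangle$ is $\sum_ip_i|i\rangle$. Using one more qubit, subtract the corresponding component for a known preparation of $u_d$. The marked component becomes $\frac12\sum_i(p_i-1/d)|i\rangle$. Under the promise, its norm is either zero or greater than $\varepsilon/\sqrt d$. Thus $O(\sqrt d/\varepsilon)$ queries and $m+O(\Lambda)$ qubits suffice.

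The second tester follows [5], with a shorter first phase. Suppose $28/\varepsilon^2\le k\le d$. Store $k$ samples $i_1,\dots,i_k$, and let $\nu_i$ be the multiplicity of label $i$. Reject if some $\nu_i$ exceeds $\nu=\lceil\log_2d\rceil+10$. Under $u_d$, this happens with probability at most $d/(\nu+1)!<0.001$.

Otherwise, one query and a controlled rotation mark a component of squared norm $y=\sum_ip_i\nu_i/\nu$. Under $u_d$, this equals $y_0=k/(d\nu)$. If $d_{\rm TV}(p,u_d)>\varepsilon$, then $\sum_i\sqrt{p_i/d}\le\sqrt{1-\varepsilon^2}$, and so
$$\mathbb E\prod_{s=1}^k(dp_{i_s})^{-1/2}\le e^{-k\varepsilon^2/2}.$$
By Markov's inequality, the product is at most $e^{-k\varepsilon^2/4}$ except with probability $e^{-7}$. In that case the arithmetic–geometric mean inequality gives
$$\frac y{y_0}=\frac1k\sum_sdp_{i_s}\ge e^{\varepsilon^2/2},\qquad\text{and hence}\qquad\sqrt y-\sqrt{y_0}\ge\frac{\varepsilon^2}4\sqrt{y_0}.$$
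This tester therefore succeeds with $k+O(\sqrt{d\nu/k}/\varepsilon^2)$ queries and $m+k\lceil\log_2d\rceil+O(\Lambda)$ qubits.

Finally, choose
$$k=\Big\lfloor\min\Big\{\frac S{4\lceil\log_2d\rceil},\ \frac{d^{1/3}}{\varepsilon^{4/3}}\Big\}\Big\rfloor.$$
Since $S\ge2m\ge2C_0\Lambda$, both testers fit in $S$ qubits when $C_0$ is large. If $k\ge28/\varepsilon^2$, then $\varepsilon\ge d^{-1/2}$, so $k\le d$. The second tester then uses $O(\Lambda\sqrt{d/S}\,\varepsilon^{-2}+\Lambda^{1/2}d^{1/3}\varepsilon^{-4/3})$ queries, and the cheaper of the two uses $O(\Lambda\Phi)$. If $k<28/\varepsilon^2$, then either $S=O(\Lambda/\varepsilon^2)$ or $d=O(\varepsilon^{-2})$. In both cases $\sqrt d/\varepsilon=O(\Lambda^{1/2}\Phi)$, and the first tester suffices. $\square$
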